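# Learning output kernels in matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that learning an output kernel costs, up to logarithmic factors, no more than multiplying two matrices. For the squared loss and any fixed Schatten penalty of exponent $p>1$ on the kernel, a global minimizer can be approximated to accuracy $\varepsilon$ in $n^{\omega+o(1)}\operatorname{polylog}(\kappa/\varepsilon)$ operations. Here $n$ is the number of examples plus the number of outputs, $\omega$ is the matrix multiplication exponent, and $\kappa$ bounds the scale of the data. For the trace penalty, which yields nuclear norm regression, relative error $\varepsilon$ costs an additional factor $1/\varepsilon$. The method is a block coordinate descent over spectral blocks, and its analysis rests on a dimension-free curvature estimate for Schatten norms. For the Frobenius penalty, we also give an iteration that solves one Sylvester equation per step and converges at a universal linear rate, with an error bound that does not involve the input kernel.

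## 1. Introduction

A vector-valued function can be learned with a matrix-valued kernel that is the product of a scalar input kernel and a positive semidefinite matrix $\mathbf L$, the output kernel. Dinuzzo et al. (2011) proposed to learn $\mathbf L$ together with the function, under a Frobenius penalty. They proved that the objective is invex, and minimized it by a block coordinate descent that solves a Sylvester equation at each step. Other Schatten penalties on $\mathbf L$ give spectral multi-task regularization (Argyriou et al., 2007). The trace penalty gives nuclear norm regression, as in multi-task feature learning (Argyriou et al., 2008).

Invexity identifies the global minimizers, but says nothing about the cost of reaching one. With $\mathbf L$ fixed, training takes a single Sylvester equation, whatever the conditioning of the data. The natural question is how much more it costs to learn $\mathbf L$.

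The available methods include inexact alternation (Sindhwani et al., 2013), alternation with a barrier (Ciliberto et al., 2015), dual coordinate ascent (Jawanpuria et al., 2015), and accelerated gradient methods (Pong et al., 2010). To our knowledge, all published iteration bounds for such methods are polynomial in a condition number or in $1/\varepsilon$. Interior point methods avoid this dependence, but with $m$ outputs they factor dense matrices of order $\Theta(m^2)$. For the vector analogue, $\ell_q$ regression, homotopy (Bubeck et al., 2018) and iterative refinement (Adil et al., 2019) reach high accuracy with a number of linear solves polynomial in the dimension.

We show that a polylogarithmic number of eigendecompositions suffices. As in Adil et al. (2019), we bound the Taylor remainder of the objective on both sides by a quadratic form plus a power of a norm. For matrices, the quadratic form turns out to be that of a Sylvester operator. Related two-sided weights were used by Kümmerle & Sigl (2018) to obtain fast local convergence in low-rank recovery. The eigenvectors of a Sylvester operator can be grouped into logarithmically many rectangular blocks, on each of which the operator is nearly scalar. On such a block the upper bound is minimized by one singular value decomposition, and some block always makes substantial progress.

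The paper has four results. First, we prove the two-sided estimate for all Schatten exponents above two (Theorem 3.2). Second, we deduce that output kernels can be learned in matrix multiplication time, to high accuracy for $p>1$ and to any fixed relative accuracy for $p=1$ (Theorem 4.4 and Corollary 4.5). Third, for the problem of Dinuzzo et al. (2011), we give a Sylvester iteration whose error after $k$ steps is at most $512\,\|\mathbf Y\|\lambda^{-1/2}e^{-k/64}$, where $\mathbf Y$ is the output matrix and $\lambda$ the regularization parameter (Theorem 5.2). Finally, we show that the original algorithm can need $\Omega(1/\lambda)$ steps, and that any solver can be used to multiply integer matrices (Section 5.2).

## 2. Output kernels and Schatten norms

This section fixes the problem and recalls two known reformulations.

### 2.1. Matrix notation

We write $\mathbb S^m_+$ for the positive semidefinite cone and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The spectral, Frobenius and Schatten $q$-norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$. The *dilation* of a matrix $\mathbf V$ is the symmetric matrix $\begin{pmatrix}\mathbf 0&\mathbf V\\ \mathbf V^T&\mathbf 0\end{pmatrix}$.

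We use the Hölder, von Neumann and pinching inequalities (Bhatia, 1997). We also use the inequality of McCarthy (1967): for $q\ge2$,

$$\|\mathbf X+\mathbf X'\|_q^q+\|\mathbf X-\mathbf X'\|_q^q\le 2^{q-1}\left(\|\mathbf X\|_q^q+\|\mathbf X'\|_q^q\right).\tag{1}$$

For $q>2$, let

$$h(\mathbf V)=\tfrac1q\|\mathbf V\|_q^q,\qquad \mathbf P_{\mathbf V}=(\mathbf V\mathbf V^T)^{q/2-1},\qquad \mathbf L_{\mathbf V}=(\mathbf V^T\mathbf V)^{q/2-1}.$$

The function $h$ is convex, and $\nabla h(\mathbf V)=\mathbf V\mathbf L_{\mathbf V}=\mathbf P_{\mathbf V}\mathbf V$.

### 2.2. Regularized risk

Let $\mathbf K\in\mathbb S^\ell_+$ be the input Gram matrix, $\mathbf Y\in\mathbb R^{\ell\times m}$ the outputs, $\lambda>0$, and $n=\ell+m$. For $p\ge1$, we minimize

$$Q_p(\mathbf L,\mathbf C)=\frac{\|\mathbf Y-\mathbf{KCL}\|_F^2}{2\lambda}+\frac{\langle\mathbf C^T\mathbf{KC},\mathbf L\rangle}{2}+\frac{\operatorname{tr}\mathbf L^p}{2p}\tag{2}$$

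over $\mathbf L\in\mathbb S^m_+$ and $\mathbf C\in\mathbb R^{\ell\times m}$. A positive weight on the last term can be absorbed by the substitution $(\mathbf K,\mathbf L)\mapsto(\mathbf K/c,c\mathbf L)$. In particular, $p=2$ is the problem of Dinuzzo et al. (2011).

The following equivalence is standard; see Argyriou et al. (2007). It transfers our results to Schatten-regularized multivariate regression.

**Lemma 2.1.** *Let $\mathbf K=\mathbf X\mathbf X^T$, $r=2p/(p+1)$, and*

$$R(\mathbf W)=\frac{\|\mathbf Y-\mathbf{XW}\|_F^2}{2\lambda}+\frac{\|\mathbf W\|_r^r}{r}.$$

*Then $R(\mathbf X^T\mathbf{CL})\le Q_p(\mathbf L,\mathbf C)$. Both functionals attain their minimum, and the minima are equal.*

*Proof.* Since $1/r=1/2+1/(2p)$, the inequality follows from the Hölder and Young inequalities applied to $(\mathbf X^T\mathbf C\mathbf L^{1/2})\mathbf L^{1/2}$. Conversely, $R$ has a minimizer $\mathbf W$ with columns in the range of $\mathbf X^T$, because projecting onto that range does not increase $R$. Take $\mathbf L=(\mathbf W^T\mathbf W)^{1/(p+1)}$ and $\mathbf C$ with $\mathbf X^T\mathbf C=\mathbf W\mathbf L^\dagger$. Then $Q_p(\mathbf L,\mathbf C)=R(\mathbf W)$. □

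### 2.3. The dual problem

For $p>1$, put $q=2p/(p-1)>2$ and

$$f(\mathbf C)=\frac\lambda2\|\mathbf C\|_F^2-\langle\mathbf Y,\mathbf C\rangle+h(\mathbf K^{1/2}\mathbf C),\qquad \mathbf L(\mathbf C)=(\mathbf C^T\mathbf{KC})^{q/2-1}.$$

For $p=2$, a dual of this form appears in Jawanpuria et al. (2015). The function $f$ is strongly convex, with minimizer $\mathbf C_*$ and gradient

$$\nabla f(\mathbf C)=\mathbf{KC}\,\mathbf L(\mathbf C)+\lambda\mathbf C-\mathbf Y.$$

**Lemma 2.2.** *For every $\mathbf C$,*

$$Q_p(\mathbf L(\mathbf C),\mathbf C)-\min Q_p\le\frac{\|\nabla f(\mathbf C)\|_F^2}{2\lambda}.$$

*In particular, $\mathbf L_*=\mathbf L(\mathbf C_*)$ is an optimal output kernel.*

*Proof.* For any pair $(\mathbf L,\mathbf C')$, we have

$$\begin{aligned}
\tfrac1{2\lambda}\|\mathbf Y-\mathbf K\mathbf C'\mathbf L\|_F^2&\ge\langle\mathbf C,\mathbf Y-\mathbf K\mathbf C'\mathbf L\rangle-\tfrac\lambda2\|\mathbf C\|_F^2,\\
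\tfrac12\langle\mathbf C'^T\mathbf K\mathbf C',\mathbf L\rangle&\ge\langle\mathbf C,\mathbf K\mathbf C'\mathbf L\rangle-\tfrac12\langle\mathbf C^T\mathbf{KC},\mathbf L\rangle,\\
\tfrac1{2p}\operatorname{tr}\mathbf L^p&\ge\tfrac12\langle\mathbf C^T\mathbf{KC},\mathbf L\rangle-h(\mathbf K^{1/2}\mathbf C).
\end{aligned}$$

The last line is Young's inequality with exponents $p$ and $q/2$. Summing gives $\min Q_p\ge-f(\mathbf C)$. At $(\mathbf L,\mathbf C')=(\mathbf L(\mathbf C),\mathbf C)$, the last two lines are equalities, and the slack in the first is $\|\nabla f(\mathbf C)\|_F^2/(2\lambda)$. □

If $\mathbf K$ is invertible, the substitution $\mathbf V=\mathbf K^{1/2}\mathbf C$ turns $f$ into

$$\Phi(\mathbf V)=\tfrac12\langle\mathbf V,\mathbf{MV}\rangle-\langle\mathbf B,\mathbf V\rangle+h(\mathbf V),\tag{3}$$

with $\mathbf M=\lambda\mathbf K^{-1}$ and $\mathbf B=\mathbf K^{-1/2}\mathbf Y$.

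## 3. The curvature of Schatten norms

We now estimate the remainder

$$D(\mathbf V,\boldsymbol\Delta)=h(\mathbf V+\boldsymbol\Delta)-h(\mathbf V)-\langle\nabla h(\mathbf V),\boldsymbol\Delta\rangle$$

for steps of any size. The difficulty is to control the curvature at $\mathbf V+\boldsymbol\Delta$ using only the singular vectors of $\mathbf V$.

### 3.1. A tail inequality

The next lemma is a distributional inequality in the spirit of Burkholder (1973). Its proof starts with the subspace perturbation argument of Davis & Kahan (1970).

**Lemma 3.1.** *Let $\mathbf A,\mathbf A'$ be symmetric and $\mathbf E=\mathbf A'-\mathbf A$. For symmetric $\mathbf X$, let $T_{\mathbf X}(s)=\|\mathbf E\,1_{|\mathbf X|>s}\|_F^2$, where $1_{|\mathbf X|>s}$ is the spectral projection onto the eigenvalues of modulus greater than $s$. Then, for all $s,\rho>0$,*

$$T_{\mathbf A'}(s+2\rho)\le 8\,T_{\mathbf A}(s)+8\,T_{\mathbf E}(\rho).$$

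*Proof.* Let $(\alpha_i,a_i)$ and $(\beta_j,b_j)$ be orthonormal eigensystems of $\mathbf A$ and $\mathbf A'$. Then

$$a_i^T\mathbf Eb_j=(\beta_j-\alpha_i)\,a_i^Tb_j.\tag{4}$$

Put $\boldsymbol\Pi=1_{|\mathbf A|\le s}$ and $\boldsymbol\Pi'=1_{|\mathbf A'|>s+2\rho}$. The eigenvalues selected by these two projections differ by more than $2\rho$, so (4) gives

$$2\rho\,\|\boldsymbol\Pi\boldsymbol\Pi'\|_F\le\|\boldsymbol\Pi\mathbf E\boldsymbol\Pi'\|_F\le\|\mathbf E\boldsymbol\Pi'\|_F.$$

Split $\mathbf E=\mathbf E_0+\mathbf E_1$ with $\mathbf E_1=\mathbf E\,1_{|\mathbf E|>\rho}$, so that $\|\mathbf E_0\|\le\rho$. From

$$\mathbf E\boldsymbol\Pi'=\mathbf E(\mathbf I-\boldsymbol\Pi)\boldsymbol\Pi'+\mathbf E_1\boldsymbol\Pi\boldsymbol\Pi'+\mathbf E_0\boldsymbol\Pi\boldsymbol\Pi'$$

we obtain

$$\|\mathbf E\boldsymbol\Pi'\|_F\le T_{\mathbf A}(s)^{1/2}+T_{\mathbf E}(\rho)^{1/2}+\tfrac12\|\mathbf E\boldsymbol\Pi'\|_F.$$

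Move the last term to the left and square. □

### 3.2. The remainder is a Sylvester form plus a power

**Theorem 3.2.** *Let $q>2$ and $\mathcal E(\boldsymbol\Delta)=\langle\boldsymbol\Delta,\mathbf P_{\mathbf V}\boldsymbol\Delta+\boldsymbol\Delta\mathbf L_{\mathbf V}\rangle$. For all $\mathbf V$ and $\boldsymbol\Delta$,*

$$\max\left\{\tfrac14\mathcal E(\boldsymbol\Delta),\ \|\boldsymbol\Delta/3\|_q^q\right\}\le D(\mathbf V,\boldsymbol\Delta)\le 6q\,\mathcal E(\boldsymbol\Delta)+h(2q\boldsymbol\Delta).$$

*Proof.* The lower bounds follow from classical facts. Convexity of $\mathbf X\mapsto\operatorname{tr}\mathbf X^{q/2}$ on $\mathbb S_+^m$ gives

$$h(\mathbf V+\boldsymbol\Delta)\ge h(\mathbf V)+\tfrac12\left\langle\mathbf L_{\mathbf V},(\mathbf V+\boldsymbol\Delta)^T(\mathbf V+\boldsymbol\Delta)-\mathbf V^T\mathbf V\right\rangle,$$

that is, $D\ge\frac12\langle\boldsymbol\Delta,\boldsymbol\Delta\mathbf L_{\mathbf V}\rangle$. Transposing gives $D\ge\frac12\langle\boldsymbol\Delta,\mathbf P_{\mathbf V}\boldsymbol\Delta\rangle$, and hence $D\ge\mathcal E/4$. Next, (1) gives

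$$2h(\mathbf V+\boldsymbol\Delta/2)+2h(\boldsymbol\Delta/2)\le h(\mathbf V+\boldsymbol\Delta)+h(\mathbf V).$$

Bounding $h(\mathbf V+\boldsymbol\Delta/2)$ below by the tangent at $\mathbf V$, we get $D\ge2h(\boldsymbol\Delta/2)$. This is at least $\|\boldsymbol\Delta/3\|_q^q$, because $(3/2)^q\ge q/2$.

For the upper bound, let $\mathbf A,\mathbf A',\mathbf E$ be the dilations of $\mathbf V,\mathbf V+\boldsymbol\Delta,\boldsymbol\Delta$, and keep the notation of Lemma 3.1. Define

$$I_{\mathbf X}=\operatorname{tr}\left(|\mathbf X|^{q-2}\mathbf E^2\right)=(q-2)\int_0^\infty u^{q-3}\,T_{\mathbf X}(u)\,du.$$

Then $I_{\mathbf A}=\mathcal E(\boldsymbol\Delta)$ and $I_{\mathbf E}=2\|\boldsymbol\Delta\|_q^q$.

Let $\varphi(x)=|x|^q/q$ and $c_{ij}=(a_i^Tb_j)^2$. The matrix $(c_{ij})$ is doubly stochastic. By the scalar Taylor formula and (4),

$$\begin{aligned}
2D&=\operatorname{tr}\left[\varphi(\mathbf A')-\varphi(\mathbf A)-\varphi'(\mathbf A)\mathbf E\right]\\
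&=\sum_{i,j}c_{ij}\left[\varphi(\beta_j)-\varphi(\alpha_i)-\varphi'(\alpha_i)(\beta_j-\alpha_i)\right]\\
&\le\frac q2\sum_{i,j}c_{ij}\left(|\alpha_i|^{q-2}+|\beta_j|^{q-2}\right)(\beta_j-\alpha_i)^2=\frac q2\left(I_{\mathbf A}+I_{\mathbf A'}\right).
\end{aligned}$$

Apply Lemma 3.1 with $s=(1-1/q)u$ and $\rho=u/(2q)$, and integrate over $u$. Since $(1-1/q)^{2-q}\le e$, we obtain

$$I_{\mathbf A'}\le22\,I_{\mathbf A}+8(2q)^{q-2}I_{\mathbf E}.$$

Therefore $D\le\frac{23}4q\,\mathcal E(\boldsymbol\Delta)+4q(2q)^{q-2}\|\boldsymbol\Delta\|_q^q$. The last term equals $h(2q\boldsymbol\Delta)$. □

## 4. A spectral block coordinate descent method

We first minimize (3) for an arbitrary positive definite $\mathbf M$ (Algorithm 1), and then return to output kernels. Spectral decompositions are treated as exact until Section 4.4.

At the current point $\mathbf V$, set

$$\mathbf G=\nabla\Phi(\mathbf V),\qquad\mathbf Z=\mathbf M+\mathbf P_{\mathbf V},\qquad\mathcal A(\boldsymbol\Delta)=\langle\boldsymbol\Delta,\mathbf Z\boldsymbol\Delta+\boldsymbol\Delta\mathbf L_{\mathbf V}\rangle.$$

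Adding $\frac12\langle\boldsymbol\Delta,\mathbf M\boldsymbol\Delta\rangle$ to the remainder in Theorem 3.2 gives

$$\max\left\{\tfrac14\mathcal A(\boldsymbol\Delta),\|\boldsymbol\Delta/3\|_q^q\right\}\le\Phi(\mathbf V+\boldsymbol\Delta)-\Phi(\mathbf V)-\langle\mathbf G,\boldsymbol\Delta\rangle\le6q\,\mathcal A(\boldsymbol\Delta)+h(2q\boldsymbol\Delta).\tag{5}$$

### 4.1. Spectral blocks

Let $(z_i,u_i)$ and $(l_j,v_j)$ be orthonormal eigensystems of $\mathbf Z$ and $\mathbf L_{\mathbf V}$, and let $\mu=\min_i z_i>0$. For $x\ge0$, let $\operatorname{lev}(x)$ be the least integer $k\ge1$ with $x<2^k\mu$. Let $J$ be the largest level among the $z_i$ and $l_j$.

The pairs $(i,j)$ are partitioned by the rectangles

$$\{\operatorname{lev}z_i=k\}\times\{\operatorname{lev}l_j\le k\},\qquad\{\operatorname{lev}z_i<k\}\times\{\operatorname{lev}l_j=k\},\qquad k=1,\dots,J.$$

Each nonempty rectangle defines a *block* $b$, the span of the corresponding matrices $u_iv_j^T$, with weight $w_b=2^{k+1}\mu$. There are at most $2J$ blocks. We write $\boldsymbol\Delta_b$ for the orthogonal projection of $\boldsymbol\Delta$ onto $b$.

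**Lemma 4.1.** *For every $\boldsymbol\Delta$,*

$$\mathcal A(\boldsymbol\Delta)\le\sum_bw_b\|\boldsymbol\Delta_b\|_F^2\le4\mathcal A(\boldsymbol\Delta),\qquad\sum_b\|\boldsymbol\Delta_b\|_q^q\le2\|\boldsymbol\Delta\|_q^q.$$

*Proof.* We have $\mathcal A(\boldsymbol\Delta)=\sum_{i,j}(z_i+l_j)(u_i^T\boldsymbol\Delta v_j)^2$, and $w_b/4\le z_i+l_j\le w_b$ on block $b$. This proves the first claim.

For rectangles of the first kind, $\boldsymbol\Delta_b=\boldsymbol\Pi_k\boldsymbol\Delta\boldsymbol\Pi_k'$, where both factors are orthogonal projections and the $\boldsymbol\Pi_k$ have mutually orthogonal ranges. Hence

$$\|\boldsymbol\Delta_b\|_q^q\le\operatorname{tr}\left(\boldsymbol\Pi_k\boldsymbol\Delta\boldsymbol\Delta^T\boldsymbol\Pi_k\right)^{q/2}.$$

By the pinching inequality, these terms sum to at most $\|\boldsymbol\Delta\|_q^q$. The transposed argument applies to rectangles of the second kind. □

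### 4.2. Sub-problem w.r.t. one block

For $\boldsymbol\Delta$ in block $b$, define

$$\psi_b(\boldsymbol\Delta)=\langle\mathbf G,\boldsymbol\Delta\rangle+7q\,w_b\|\boldsymbol\Delta\|_F^2+h(2q\boldsymbol\Delta).$$

A block is a full space of rectangular matrices, and the last two terms depend only on singular values. Let $\mathbf G_b=\sum_i\sigma_ix_iy_i^T$ be a singular value decomposition with $\sigma_i>0$. By von Neumann's inequality, the minimizer of $\psi_b$ is

$$\boldsymbol\Delta^{(b)}=-\sum_is_ix_iy_i^T,\qquad\text{where } s_i>0 \text{ solves }\ 14q\,w_bs_i+2q(2qs_i)^{q-1}=\sigma_i.\tag{6}$$

**Algorithm 1** Spectral block coordinate descent

1. $\mathbf V\leftarrow\mathbf 0$
2. **repeat**
3. &emsp;$\mathbf G\leftarrow\mathbf{MV}+\mathbf V\mathbf L_{\mathbf V}-\mathbf B$
4. &emsp;Diagonalize $\mathbf M+\mathbf P_{\mathbf V}$ and $\mathbf L_{\mathbf V}$, and form the blocks
5. &emsp;Compute $\boldsymbol\Delta^{(b)}$ from (6) for each block $b$
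6. &emsp;$\mathbf V\leftarrow\mathbf V+\boldsymbol\Delta^{(b)}$ for the block with smallest $\psi_b(\boldsymbol\Delta^{(b)})$

**Lemma 4.2.** *One iteration multiplies $\Phi(\mathbf V)-\min\Phi$ by at most $1-1/(1600\,qJ)$. This remains true if the blocks are formed from matrices $\widetilde{\mathbf Z}\succ0$ and $\widetilde{\mathbf L}\succeq0$ whose form $\widetilde{\mathcal A}$ satisfies $0.9\,\mathcal A\le\widetilde{\mathcal A}\le1.1\,\mathcal A$.*

*Proof.* We prove the second statement, which contains the first. For $\boldsymbol\Delta$ in block $b$, Lemma 4.1 applied to $\widetilde{\mathcal A}$ gives $6\mathcal A(\boldsymbol\Delta)\le7w_b\|\boldsymbol\Delta\|_F^2$. By (5),

$$\Phi(\mathbf V+\boldsymbol\Delta)-\Phi(\mathbf V)\le\psi_b(\boldsymbol\Delta).\tag{7}$$

Let $\mathbf V+\boldsymbol\Delta^*$ minimize $\Phi$, and put $\gamma=-\langle\mathbf G,\boldsymbol\Delta^*\rangle$. This number is the sum of the gap $\Phi(\mathbf V)-\min\Phi$ and the middle expression of (5) at $\boldsymbol\Delta^*$. Both are nonnegative, so

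$$\Phi(\mathbf V)-\min\Phi\le\gamma,\qquad\mathcal A(\boldsymbol\Delta^*)\le4\gamma,\qquad\|\boldsymbol\Delta^*\|_q^q\le3^q\gamma.$$

Lemma 4.1 now gives $\sum_bw_b\|\boldsymbol\Delta_b^*\|_F^2\le17.6\,\gamma$ and $\sum_b\|\boldsymbol\Delta^*_b\|_q^q\le2\cdot3^q\gamma$. Take $\theta=1/(400q)$. Since $(6q\theta)^q\le(6q\theta)^2$,

$$\sum_b\psi_b(\theta\boldsymbol\Delta_b^*)\le-\theta\gamma+124\,q\theta^2\gamma+\frac2q(6q\theta)^q\gamma\le-\theta\gamma+196\,q\theta^2\gamma\le-\frac{\theta\gamma}2.$$

One of the at most $2J$ blocks therefore has $\min\psi_b\le-\theta\gamma/(4J)$. The claim follows from (7). □

**Theorem 4.3.** *Let $\kappa\ge2$ bound $\|\mathbf M\|$, $\|\mathbf M^{-1}\|$ and $\|\mathbf B\|_F$, and let $0<\varepsilon<1$. Algorithm 1 reaches $\Phi(\mathbf V)\le\min\Phi+\varepsilon$ within $O\big(q\log(q\kappa)\log(\kappa/\varepsilon)\big)$ iterations, each with $O(\log(q\kappa))$ blocks. The implied constants are absolute.*

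*Proof.* Completing the square gives $\Phi(\mathbf V)\ge h(\mathbf V)-\kappa^3/2$, so the initial gap is at most $\kappa^3/2$. The iterates lie in $\{\Phi\le1\}$. On this set, $\|\mathbf V\|_q^q\le q\kappa^3$, and thus

$$\|\mathbf P_{\mathbf V}\|=\|\mathbf L_{\mathbf V}\|=\|\mathbf V\|^{q-2}\le q\kappa^3.$$

Since $\mu\ge1/\kappa$, we have $J=O(\log(q\kappa))$. Apply Lemma 4.2. □

### 4.3. Learning the output kernel

We can now state the main result. It allows a singular $\mathbf K$ and assumes nothing about the spectrum of the solution.

**Theorem 4.4.** *Let $\kappa\ge2$ bound $\|\mathbf K\|$, $\|\mathbf Y\|_F$, $\lambda$ and $1/\lambda$, and let $0<\varepsilon,\xi<1$.*

*(a) For $p>1$ and $q=2p/(p-1)$, a pair with $Q_p(\mathbf L,\mathbf C)\le\min Q_p+\varepsilon$ is obtained from $O\big(q\log^2(q\kappa/\varepsilon)\big)$ iterations of Algorithm 1.*

*(b) For $p=1$, a pair with $Q_1(\mathbf L,\mathbf C)\le(1+\varepsilon)\min Q_1+\xi$ is obtained from $O\big(\varepsilon^{-1}\log^3(m\kappa/(\varepsilon\xi))\big)$ iterations.*

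*Proof.* (a) Write $\mathrm{poly}$ for any quantity bounded by an absolute power of $q\kappa$. On $\{f\le1\}$, we have $\|\mathbf C\|_F\le\mathrm{poly}$ and $\|\mathbf K^{1/2}\mathbf C\|_q^q\le q\kappa^3$.

Let $f_\delta\ge f$ be the dual function for the kernel $\mathbf K+\delta\mathbf I$, where $0<\delta<1$. We have

$$\|(\mathbf K+\delta\mathbf I)^{1/2}\mathbf C_*\|_q\le\|\mathbf K^{1/2}\mathbf C_*\|_q+\sqrt\delta\,\|\mathbf C_*\|_F.$$

Moreover, $((x+y)^q-x^q)/q\le e\,y\max\{1,x^q\}$ for $x\ge0$ and $0\le y\le1/q$. Given $0<\eta<1$, a choice $\delta=\eta^2/\mathrm{poly}$ therefore ensures $\min f_\delta\le\min f+\eta/2$.

After a change of variables, $f_\delta$ has the form (3), with parameters bounded by $\mathrm{poly}/\eta^2$. Theorem 4.3 yields $\mathbf C$ with $f(\mathbf C)\le\min f+\eta$ in $O(q\log^2(q\kappa/\eta))$ iterations.

It remains to bound the gradient at $\mathbf C$. Apply Theorem 3.2 at $\mathbf K^{1/2}\mathbf C$. It gives a number $\Lambda=\mathrm{poly}\ge q\kappa$ such that

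$$f(\mathbf C+\boldsymbol\Delta)\le f(\mathbf C)+\langle\nabla f(\mathbf C),\boldsymbol\Delta\rangle+\Lambda\|\boldsymbol\Delta\|_F^2\qquad\text{for }\|\boldsymbol\Delta\|_F\le\frac1{2q\kappa}.$$

Take $\eta=\varepsilon^2/(4\Lambda\kappa^2)$. If $\|\nabla f(\mathbf C)\|_F>\varepsilon/\kappa$, a gradient step of length $\varepsilon/(2\Lambda\kappa)$ would decrease $f$ by more than $\eta$, which is impossible. By Lemma 2.2, $(\mathbf L(\mathbf C),\mathbf C)$ is $\varepsilon$-optimal.

(b) Put $s=\xi/m$ and $p'=1+\varepsilon/(2\ln(\kappa^3/s))$. Let $Q'$ be $Q_{p'}$ with its last term multiplied by $s^{1-p'}\in[1,2]$. Young's inequality $x\le s^{1-p'}x^{p'}/p'+s$, applied to the eigenvalues of $\mathbf L$, gives $Q_1\le Q'+\xi/2$.

At a minimizer of $Q_1$, we have $\|\mathbf L\|\le2Q_1(\mathbf 0,\mathbf 0)\le\kappa^3$. Consequently,

$$\min Q'\le(\kappa^3/s)^{p'-1}\min Q_1=e^{\varepsilon/2}\min Q_1\le(1+\varepsilon)\min Q_1.$$

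Absorb the weight into $\mathbf K$, and minimize $Q'$ to accuracy $\xi/2$ by part (a). The corresponding exponent is $q=O(\varepsilon^{-1}\log(m\kappa/\xi))$. □

### 4.4. Arithmetic cost

We count real arithmetic operations, including square roots and comparisons. We use the following result of Sobczyk (2025), which derandomizes the symmetric case of Banks et al. (2020). Given a symmetric $\mathbf X$ of order $n$ with $\|\mathbf X\|\le1$, one can compute $\mathbf U$ and a diagonal $\mathbf D$ with

$$\|\mathbf X-\mathbf U\mathbf D\mathbf U^T\|\le\eta,\qquad\|\mathbf U^T\mathbf U-\mathbf I\|\le\eta$$

in $n^{\omega+o(1)}\operatorname{polylog}(1/\eta)$ operations.

**Corollary 4.5.** *For fixed $p>1$, the guarantee of Theorem 4.4(a) is attained in $n^{\omega+o(1)}\operatorname{polylog}(\kappa/\varepsilon)$ operations. The guarantee of Theorem 4.4(b) is attained in $n^{\omega+o(1)}\varepsilon^{-1}\operatorname{polylog}(\kappa/(\varepsilon\xi))$ operations.*

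*Proof.* Since $p'\le2$ in part (b), it suffices to treat part (a), with constants uniform over $p\le2$. Each iteration uses logarithmically many decompositions and products. We check that approximate decompositions are enough.

Call an error *negligible* if it is below a sufficiently large fixed power of $\varepsilon/(nq\kappa)$. Comparing $\mathbf U$ with its orthogonal polar factor shows that a computed decomposition is negligibly close to an exact decomposition of a negligibly perturbed matrix.

Except for the formation of the blocks, decompositions serve only to apply scalar functions to $\mathbf K+\delta\mathbf I$, $\mathbf V\mathbf V^T$, $\mathbf V^T\mathbf V$, $\mathbf C^T\mathbf{KC}$, and the dilations of the $\mathbf G_b$. On the ranges bounded above, these functions are Hölder continuous, with exponent $\min\{1,1/(p-1)\}$ and polynomially bounded constants. For symmetric $\mathbf A,\mathbf A'$ and any scalar function $\chi$, in the notation of Section 3,

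$$\|\chi(\mathbf A)-\chi(\mathbf A')\|_F^2=\sum_{i,j}c_{ij}\big(\chi(\alpha_i)-\chi(\beta_j)\big)^2.$$

By Jensen's inequality, the matrix functions are Hölder continuous too, with an extra factor of at most $\sqrt n$. They are therefore computed with negligible error. Scalar powers and the roots in (6) cost polylogarithmically many operations each.

The computed blocks are negligibly close to the exact blocks of perturbed matrices $\widetilde{\mathbf Z},\widetilde{\mathbf L}$, where negative computed eigenvalues are set to zero. The smallest eigenvalue of $\mathbf M$ is at least a fixed power of $\varepsilon/(q\kappa)$, so the second statement of Lemma 4.2 applies. Each iteration thus achieves the stated contraction up to a negligible additive error. By induction, the iterates stay in $\{\Phi\le1\}$ and the total error is negligible. □

## 5. The Frobenius penalty

For $p=2$, the penalty of Dinuzzo et al. (2011), no blocks are needed, and the convergence rate can be made universal.

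### 5.1. A rate independent of the input kernel

Algorithm 2 adds $t\mathbf I$ to the output kernel and decreases $t$ geometrically. This resembles the smoothing homotopy of Bubeck et al. (2018), but here one linear solve per value of $t$ suffices in every dimension. Line 4 is a positive definite generalized Sylvester equation, solvable in cubic time by standard methods (Gardiner et al., 1992). We assume $\mathbf Y\ne\mathbf 0$.

**Algorithm 2** Sylvester continuation

1. $\mathbf C\leftarrow\mathbf 0$, $\ t\leftarrow4\|\mathbf Y\|/\sqrt\lambda$
2. **repeat**
3. &emsp;$\mathbf L\leftarrow\mathbf C^T\mathbf{KC}$
4. &emsp;Solve $(\lambda\mathbf I+t\mathbf K+\mathbf{KC}\mathbf C^T\mathbf K)\boldsymbol\Delta+\mathbf K\boldsymbol\Delta\mathbf L=\mathbf Y-\lambda\mathbf C-\mathbf{KC}(\mathbf L+t\mathbf I)$
5. &emsp;$\mathbf C\leftarrow\mathbf C+\boldsymbol\Delta$, $\ t\leftarrow31t/32$

The analysis uses a weighted spectral norm. For $\mathbf M\succeq0$, $t>0$ and any $\mathbf V$, define

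$$\mathcal S(\mathbf X)=(\mathbf M+t\mathbf I+\mathbf V\mathbf V^T)\mathbf X+\mathbf X\mathbf V^T\mathbf V,\qquad\nu(\mathbf X)=\max\left\{\sqrt t\,\|\mathbf X\|,\|\mathbf V^T\mathbf X\|,\|\mathbf X\mathbf V^T\|\right\}.$$

**Lemma 5.1.** *For every $\mathbf X$,*

$$\nu\big(\mathcal S^{-1}(\mathbf V\mathbf X^T\mathbf V)\big)\le\tfrac12\nu(\mathbf X),\qquad\nu\big(\mathcal S^{-1}(\mathbf X)\big)\le\|\mathbf X\|/\sqrt t,\qquad\nu\big(\mathcal S^{-1}(\mathbf V)\big)\le1.$$

*Proof.* Let $\mathbf Z_1=\mathbf M+\mathbf V\mathbf V^T+\frac t2\mathbf I$ and $\mathbf Z_2=\mathbf V^T\mathbf V+\frac t2\mathbf I$. The classical solution formula is

$$\mathcal S^{-1}(\mathbf X)=\int_0^\infty e^{-s\mathbf Z_1}\mathbf Xe^{-s\mathbf Z_2}\,ds.$$

Consider the left and right factors

$$\begin{aligned}
\mathbf A_1&=e^{-s\mathbf Z_1}\mathbf V,&\mathbf A_2&=\mathbf V^Te^{-s\mathbf Z_1},&\mathbf A_3&=\sqrt{t/2}\,e^{-s\mathbf Z_1},\\
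\mathbf B_1&=\mathbf Ve^{-s\mathbf Z_2},&\mathbf B_2&=e^{-s\mathbf Z_2}\mathbf V^T,&\mathbf B_3&=\sqrt{t/2}\,e^{-s\mathbf Z_2}.
\end{aligned}$$

Since $\mathbf Z_1$ dominates both $\mathbf V\mathbf V^T$ and $\frac t2\mathbf I$, we have $\int\mathbf A_i\mathbf A_i^T\,ds\preceq\frac12\mathbf I$ for each $i$. For instance, the first integral is at most $\int\mathbf Z_1e^{-2s\mathbf Z_1}ds$, and the second equals $\frac12\mathbf V^T\mathbf Z_1^{-1}\mathbf V$. Likewise, $\int\mathbf B_j^T\mathbf B_j\,ds\preceq\frac12\mathbf I$.

Write $[\mathbf H]_{ij}=\int\mathbf A_i\mathbf H\mathbf B_j\,ds$. Testing against unit vectors and applying Cauchy–Schwarz gives $\|[\mathbf H]_{ij}\|\le\frac12\|\mathbf H\|$. The three claims follow from the rows of this table.

| $\mathbf R$ | $\mathcal S^{-1}(\mathbf R)$ | $\mathbf V^T\mathcal S^{-1}(\mathbf R)$ | $\mathcal S^{-1}(\mathbf R)\mathbf V^T$ |
|---|---|---|---|
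| $\mathbf V\mathbf X^T\mathbf V$ | $[\mathbf X^T]_{11}$ | $[\mathbf V\mathbf X^T]_{21}$ | $[\mathbf X^T\mathbf V]_{12}$ |
| $\mathbf X$ | $(2/t)[\mathbf X]_{33}$ | $\sqrt{2/t}\,[\mathbf X]_{23}$ | $\sqrt{2/t}\,[\mathbf X]_{32}$ |
| $\mathbf V$ | $\sqrt{2/t}\,[\mathbf I]_{31}$ | $[\mathbf I]_{21}$ | $[\mathbf I]_{12}$ |

□

**Theorem 5.2.** *Let $p=2$, let $\mathbf C_k$ be the $k$-th iterate of Algorithm 2, and put $\mathbf L_k=\mathbf C_k^T\mathbf K\mathbf C_k$. For every $\mathbf K\in\mathbb S_+^\ell$, the pairs $(\mathbf L_k,\mathbf C_k)$ converge to the global minimizer $(\mathbf L_*,\mathbf C_*)$, and*

$$\|\mathbf L_k-\mathbf L_*\|\le512\,\frac{\|\mathbf Y\|}{\sqrt\lambda}\,e^{-k/64}.$$

*Proof.* The component of $\mathbf C$ in the nullspace of $\mathbf K$ becomes optimal in one step and does not affect the rest. We may therefore restrict to the range of $\mathbf K$ and use the variables of (3).

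Let $\mathbf V_k=\mathbf K^{1/2}\mathbf C_k$ and $\mathbf U_k=\mathbf V_{k+1}-\mathbf V_k$. Let $\mathcal S_k,\nu_k$ correspond to $(\mathbf V_k,t_k)$. Line 4 becomes

$$\mathcal S_k(\mathbf U_k)=-\mathbf R_k,\qquad\mathbf R_k=(\mathbf M+t_k\mathbf I)\mathbf V_k+\mathbf V_k\mathbf V_k^T\mathbf V_k-\mathbf B.$$

Expanding the cubic term at $\mathbf V_{k+1}$ and using this equation gives the identity

$$\mathbf R_{k+1}=\mathbf V_{k+1}\mathbf U_k^T\mathbf V_{k+1}+\mathbf U_k\mathbf V_k^T\mathbf U_k-\frac{t_k}{32}\mathbf V_{k+1}.\tag{8}$$

We show by induction that $\nu_k(\mathbf U_k)\le t_k/8$. Initially, $\mathbf V_0=\mathbf 0$ and $\mathbf U_0=\mathbf K^{1/2}(\lambda\mathbf I+t_0\mathbf K)^{-1}\mathbf Y$. Hence $\nu_0(\mathbf U_0)\le\|\mathbf Y\|/(2\sqrt\lambda)=t_0/8$.

If the claim holds at $k$, then

$$\nu_{k+1}(\mathbf U_k)\le\nu_k(\mathbf U_k)+\|\mathbf U_k\|^2\le\frac{9t_k}{64},\qquad\|\mathbf U_k\mathbf V_k^T\mathbf U_k\|\le\frac{t_k^{3/2}}{64}.$$

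Applying the three bounds of Lemma 5.1 to the three terms of (8), we get

$$\nu_{k+1}(\mathbf U_{k+1})\le\left(\frac9{128}+\frac1{64}\sqrt{\frac{32}{31}}+\frac1{32}\right)t_k\le\frac{31}{256}\,t_k=\frac{t_{k+1}}8.$$

It follows that $\|\mathbf U_k\|\le\sqrt{t_k}/8$ for all $k$. Summing the geometric series, $\mathbf V_k$ has a limit $\mathbf V_*$, with

$$\|\mathbf V_k-\mathbf V_*\|\le8\sqrt{t_k},\qquad\|\mathbf V_k\|,\|\mathbf V_*\|\le8\sqrt{t_0}.$$

Since $\mathbf R_k=-\mathcal S_k(\mathbf U_k)\to\mathbf 0$ and $t_k\to0$, we have $\nabla\Phi(\mathbf V_*)=\mathbf 0$. Thus $\mathbf V_*=\mathbf K^{1/2}\mathbf C_*$. Finally,

$$\|\mathbf V_k^T\mathbf V_k-\mathbf V_*^T\mathbf V_*\|\le128\sqrt{t_0t_k}\le128\,t_0\,e^{-k/64},$$

which is the stated bound. □

### 5.2. Lower bounds

The block coordinate descent of Dinuzzo et al. (2011) has no comparable rate, even for scalars. Take $\mathbf K=\mathbf Y=1$ and $\lambda\le1/2$, in their normalization. Their algorithm starts at $L=0$, and its update satisfies

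$$L_{\rm new}=L+\lambda\,\frac{C^2/2-L}{C^2+\lambda}\le L+\frac\lambda2.$$

The optimum solves $2L(L+\lambda)^2=1$, so it is at least $1/2$. Reaching error $1/4$ therefore takes at least $1/(2\lambda)$ iterations, whereas Algorithm 2 takes $O(\log(1/\lambda))$.

The exponent in Corollary 4.5 cannot be lowered without multiplying integer matrices faster.

**Proposition 5.3.** *Let $\mathbf Y\neq\mathbf 0$ have integer entries, and take $\mathbf K=\mathbf I$, $\lambda=4\|\mathbf Y\|_F^2$ and $\varepsilon=1/(100\lambda^4)$. If $(\mathbf L,\mathbf C)$ is $\varepsilon$-optimal for $Q_2$, then rounding the entries of $\lambda^2\mathbf L$ gives $\mathbf Y^T\mathbf Y$. For $\mathbf Y=(\mathbf A^T,\mathbf B)$, this matrix contains the product $\mathbf{AB}$.*

*Proof.* The equations $\mathbf C_*(\mathbf L_*+\lambda\mathbf I)=\mathbf Y$ and $\mathbf L_*=\mathbf C_*^T\mathbf C_*$ give $\mathbf Y^T\mathbf Y=\mathbf L_*(\mathbf L_*+\lambda\mathbf I)^2$. Hence $\|\mathbf L_*\|\le1/(4\lambda)$, and

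$$\|\mathbf Y^T\mathbf Y-\lambda^2\mathbf L_*\|\le2\lambda\|\mathbf L_*\|^2+\|\mathbf L_*\|^3\le\tfrac14.$$

Minimizing $Q_2$ over $\mathbf C$ leaves $\frac12\operatorname{tr}\big(\mathbf Y(\mathbf L+\lambda\mathbf I)^{-1}\mathbf Y^T\big)+\frac14\|\mathbf L\|_F^2$, whose first term is convex in $\mathbf L$. Strong convexity gives $\|\mathbf L-\mathbf L_*\|_F\le2\sqrt\varepsilon$. Each entry of $\lambda^2\mathbf L$ is therefore within $1/4+1/5<1/2$ of the corresponding entry of $\mathbf Y^T\mathbf Y$. □

## 6. Conclusions

For the squared loss and fully observed outputs, an output kernel with any Schatten penalty of exponent $p>1$ can be learned to high accuracy in matrix multiplication time. Conditioning enters only through logarithms, because the curvature of a Schatten norm is governed by a Sylvester operator whose spectrum splits into few rectangular blocks. For the Frobenius penalty, one Sylvester equation per step gives a universal linear rate.

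For the trace penalty, our bound is nearly linear in $1/\varepsilon$, and we do not obtain high accuracy at the same cost. The constants have not been optimized, and the algorithms have not been evaluated experimentally.
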